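# Sharing precedence variables in train re-routing and rescheduling: a min-max theorem for aligned trains in RECIFE-MILP

Claude

*Autonomous unpublished manuscript*

## Abstract

Microscopic models for train re-routing and rescheduling use binary variables to decide which train goes first on each track-circuit. Pellegrini, Pesenti and Rodriguez reduce their number in RECIFE-MILP by solving a hitting set problem. We ask how many are actually needed, for trains that may wait without limit and do not share rolling stock.

Two trains are *aligned* if they meet their shared track-circuits in one fixed order, in the same or in opposite directions. For such trains, the least number of precedence variables in a big-M formulation equals the largest number σ of sections of a single pair of routes. Re-routing therefore costs no precedence variable beyond those of the worst fixed routing. An optimal formulation is found by one scan of the route pairs. If routes can be spliced at shared track-circuits, it needs no additional constraint. In that same setting the optimal hitting set can be arbitrarily large, and is NP-hard to find, even when σ = 2.

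For non-aligned trains whose routes can be spliced and meet at most κ times, κ² variables suffice, and no identification of variables does better in the worst case. For any number of pairwise aligned trains of K classes, our count is within a factor K + 1 of the best big-M formulation.

**Keywords:** transportation; train re-routing and rescheduling; mixed-integer linear programming; reformulation; graph coloring

## 1 Introduction

When railway traffic is perturbed, dispatchers choose new routes for trains and decide their order wherever these routes meet. RECIFE-MILP (Pellegrini et al., 2015) models both decisions at the level of track-circuits. Its standard version has a binary precedence variable for each pair of trains and each track-circuit that both may use. Alternative routes thus add many variables, of which any one solution uses only a part. The reference model of the recent DISPLIB library has the same feature (Kloster et al., 2025).

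Pellegrini et al. (2017, 2019) reduce this number by means of *sections*. For a fixed pair of routes, a section is a maximal set of track-circuits on which the order of the two trains cannot differ. They keep a variable only for a set $H^*$ of *representative* track-circuits, found by solving a hitting set problem. On four French control areas this removes between 35% and 64% of the binary variables. We know of no stronger general reduction for this model, and of no lower bound.

In this paper, we ask how many precedence variables re-routing really requires. A representative lets track-circuits share a variable because they are used together. Track-circuits can also share a variable because they are *never* used together. Combining the two reasons gives the following results for the model of Section 2. Here $\sigma$ is the largest number of sections of one pair of routes.

- For two aligned trains, as on a line or through a station, $\sigma$ binary variables suffice, and every big-M formulation needs $\sigma$ variables. If the route sets are closed under splicing, no constraint is added (Theorems 1 and 2).
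- We always have $\sigma\le |H^*|$. Even for aligned trains with splice-closed routes and $\sigma=2$, the number $|H^*|$ is unbounded and NP-hard to compute (Theorem 3).
- Without alignment, splice-closed routes that meet at most $\kappa$ times need at most $\kappa^2$ shared variables. This is exact in the worst case, and optimal sharing is NP-hard (Theorem 4).
- For pairwise aligned trains of $K$ classes, treating each pair separately loses at most a factor $K+1$ against any big-M formulation (Theorem 5).

Several ingredients are known. One ordering decision commonly serves a set of parallel tracks or machines (Törnquist and Persson, 2007; Méndez et al., 2001). There the division into stages is part of the input, whereas we must derive it from the routes. Reusing variables by graph coloring is the principle of register allocation (Chaitin et al., 1981), and our levels follow Mirsky's (1971) layering of a partial order. The lower bound in Theorem 4 adapts a construction of Cames van Batenburg et al. (2026).

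Section 2 recalls the model, and Section 3 relates sections to shared variables. Section 4 presents the reformulation and proves its optimality. Sections 5 and 6 treat non-aligned trains and many trains. Section 7 revisits a real instance, and Section 8 concludes.

## 2 The RECIFE-MILP model

In this section, we recall the part of the model that we need. We use the following notation:

$T\equiv$ set of trains,

$R_t\equiv$ set of routes of train $t$, each a sequence of distinct track-circuits,

$TC_t\equiv$ set of track-circuits on the routes of $t$,

$x_{t,r}\equiv$ binary variable equal to 1 if $t$ takes route $r$,

$sU_{t,c},\,eU_{t,c}\equiv$ start and end of the utilization of track-circuit $c$ by $t$, both zero if $t$ does not use $c$.

The constraints are as follows.

- Each train takes one route:
$$\sum_{r\in R_t}x_{t,r}=1. \tag{1}$$

- Let $t$ take the route $(c_1,\dots,c_m)$. Let $l_0$ be its wait before entering and $l_i$ its additional stay with its head on $c_i$. Eliminating the occupation variables from the model gives
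$$sU_{t,c_j}=\alpha_j+\sum_{i<a_j}l_i,\qquad eU_{t,c_j}=\beta_j+\sum_{i\le b_j}l_i. \tag{2}$$
Here $\alpha_j,\beta_j$ are constants and $1\le a_j\le j\le b_j$. The index $a_j$ is that of the reference track-circuit for reserving $c_j$. The index $b_j$ is the last position at which the standing train still covers $c_j$. The stays are constrained only from below, so any of them may be lengthened.

- For two trains $t<t'$ and each $c\in TC_t\cap TC_{t'}$, a binary variable prevents overlaps:
$$eU_{t,c}-sU_{t',c}\le M(1-y_{t,t',c}),\qquad eU_{t',c}-sU_{t,c}\le M\,y_{t,t',c}. \tag{3}$$

A *schedule* is a choice of routes and times satisfying the single-train constraints. It is *feasible* if no two utilizations of a track-circuit overlap. A formulation is *exact* if its solutions project onto precisely the feasible schedules.

Times lie in $[0,M]$, where $M$ is large enough to allow the long waits used below. We omit rolling-stock links between trains. Additional constraints on routes and times, such as deadlines, preserve the exactness of our reformulations, but may make fewer variables sufficient.

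For $j<k$, a *refuge* between $c_j$ and $c_k$ is a position $i$ with $b_j<i<a_k$. A train can stand there after clearing $c_j$ and before reserving $c_k$. Throughout, we assume that the data are physically consistent in the following sense.

**Assumption 1** *For every train and route:*

1. *$a_j$ and $b_j$ are nondecreasing in $j$;*
2. *$sU_{t,c_k}<eU_{t,c_j}$ in every schedule, unless $j<k$ and there is a refuge between $c_j$ and $c_k$;*
3. *the existence of a refuge between two track-circuits depends only on the train and on the portion of route joining them.*

Item 1 says that track-circuits are reserved and cleared in route order. Item 2 says that a train with nowhere to stand in between reserves $c_k$ before it releases $c_j$. Item 3 reflects the fact that signals and track lengths are fixed.

In the instances that we construct, trains are shorter than every track-circuit and reserve one block section at a time. A connection with no signal then has no refuge, while a track-circuit followed by a signal provides one. Refuges can thus be placed at will, in accordance with Assumption 1. A track is *private* if only one train can use it.

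## 3 Fundamentals of sections and shared variables

Until Section 6, we consider two trains $t,t'$ with $C=TC_t\cap TC_{t'}\neq\emptyset$.

Fix routes $r\in R_t$ and $r'\in R_{t'}$. A feasible schedule determines a *pattern*: the 0/1 vector on their common track-circuits that equals 1 where $t$ goes first. Both constant vectors are patterns, since either train can be postponed as a whole. Following Pellegrini et al. (2017), two common track-circuits are in the same *section* if all patterns agree on them. Let $\sigma(r,r')$ be the number of sections, and put
$$\sigma=\sigma_{t,t'}=\max_{r\in R_t,\;r'\in R_{t'}}\sigma(r,r').$$

The first lemma connects changes of precedence with refuges.

**Lemma 1** *Let $c,d$ be common to $r$ and $r'$.*

1. *Suppose that $t$ is first on $c$ and $t'$ is first on $d$ in some feasible schedule. Then $t$ visits $c$ before $d$ with a refuge in between, or $t'$ visits $d$ before $c$ with a refuge in between.*
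2. *Suppose that one train has a refuge between $c$ and the next common track-circuit $d$ on its route. Waiting there for a time $L$ postpones by $L$ its utilizations from $d$ on, and leaves those up to $c$ unchanged. There is a pattern in which this train is first exactly up to $c$.*

**Proof.** In the first case, adding $eU_{t,c}\le sU_{t',c}$ and $eU_{t',d}\le sU_{t,d}$ gives
$$(sU_{t,d}-eU_{t,c})+(sU_{t',c}-eU_{t',d})\ge 0.$$
One bracket is nonnegative, and Assumption 1.2 applies.

In the second case, the effect of waiting follows from (2) and Assumption 1.1. To obtain the pattern, start from any schedule. Let this train wait $2L$ in the refuge and the other wait $L$ before entering, with $L$ large. □

Two track-circuits of $C$ are *separable* if they lie in different sections of some pair of routes. The *separation graph* $G$ has vertex set $C$, and its edges are the separable pairs. Choosing one track-circuit in each section of a route pair gives a clique, so the chromatic number satisfies $\chi(G)\ge\sigma$.

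Let $X_{t,c}$ be the sum of $x_{t,r}$ over the routes through $c$. Given a map $\phi:C\to\{1,\dots,N\}$, the *sharing reformulation* uses binary variables $z_1,\dots,z_N$ and replaces (3) by
$$\begin{aligned}
eU_{t,c}-sU_{t',c}&\le M\,(3-z_{\phi(c)}-X_{t,c}-X_{t',c}),\\
eU_{t',c}-sU_{t,c}&\le M\,(2+z_{\phi(c)}-X_{t,c}-X_{t',c}).
\end{aligned}\tag{4}$$

**Lemma 2** *The sharing reformulation is exact if and only if $\phi$ is a proper coloring of $G$. Hence the least number of shared variables is $\chi(G)$.*

**Proof.** Constraints (4) are void unless both trains use $c$. If both do, the constraints impose the order given by $z_{\phi(c)}$. Thus only feasible schedules are admitted. A feasible schedule is admitted exactly when its pattern agrees on all common track-circuits of the same color. This holds for every pattern exactly when no separable pair has the same color. □

With unrestricted route sets, $G$ can be any graph without isolated vertices, even when $\sigma=2$. Give $t'$ one route through all the vertices, without refuges. For each edge, give $t$ a route through its two ends, with a private refuge in between. Some structure on the routes is therefore needed.

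The trains are *aligned* if $C$ has a linear order such that every route of $t$ visits its elements of $C$ in increasing order, and either

- every route of $t'$ does the same (*following* trains), or
- every route of $t'$ visits its elements of $C$ in decreasing order (*opposing* trains).

For two routes of aligned trains, let $d_1<\dots<d_n$ be the common track-circuits. The gap between $d_i$ and $d_{i+1}$ is a *break* if at least one train has a refuge there.

**Lemma 3** *Let the trains be aligned, and read a vector $y\in\{0,1\}^n$ in increasing order.*

1. *For following trains, $y$ is a pattern if and only if $t$ has a refuge at each change from 1 to 0, and $t'$ has one at each change from 0 to 1.*
2. *For opposing trains, $y$ is a pattern if and only if it is nonincreasing and its change, if any, is at a break.*

*In both cases, the sections are the intervals delimited by the breaks. Moreover, there is a chain of patterns $\mathbf 0=y^0\le y^1\le\dots\le y^{\sigma(r,r')}=\mathbf 1$ in which each step changes one section.*

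**Proof.** Necessity is Lemma 1.1, applied to $d_i$ and $d_{i+1}$. For opposing trains, sufficiency is Lemma 1.2.

For following trains, let $B_1,B_2,\dots$ be the maximal intervals on which $y$ is constant. Start from any schedule. On $B_h$, postpone the train that should be first by $hL$, and the other by $(h+1)L$. Between $B_h$ and $B_{h+1}$, only the delay of the train that loses precedence changes. It grows by $2L$, and that train has a refuge in which to wait. For large $L$ the schedule is feasible and has pattern $y$.

Patterns change only at breaks, and each break is the only change of some pattern. This identifies the sections. Viewed as vectors on the sections, patterns are defined by at most one inequality between any two consecutive sections. These inequalities form no directed cycle, so the sections can be switched from 0 to 1 one at a time. □

**Example 1** *A double-track line has $n$ stations with $w$ platforms each. Two opposing trains can use every platform. Between stations, each has its own track with a refuge. The set $C$ consists of the $nw$ platforms, and each common platform is a section by itself. Thus $\sigma=n$.*

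## 4 Reformulation for aligned trains

In this section, we assign levels to track-circuits and use one variable per level. We then prove that this is optimal and compare it with representatives.

### 4.1 Passages and levels

A *route graph* of a train is an acyclic digraph with designated entry and exit vertices. Its vertices are labeled by track-circuits, its entry-to-exit paths are the routes, and every vertex lies on a route. A vertex labeled $c$ is a *passage* through $c$. Every route set has a route graph, since each route can be given its own path.

The route sets are *splice-closed* if both have a route graph with a single passage through each $c\in C$. A train can then reach $c$ along one of its routes and continue along another. This is the case in an acyclic layout of plain tracks and turnouts when all paths are allowed. A diamond crossing that a train can traverse along either line needs two passages.

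Let the trains be aligned, and number the sections of each route pair in increasing order. For passages $u$ of $t$ and $u'$ of $t'$ through the same track-circuit $c$, define the *level*
$$\lambda(u,u')=\max\{h:\ c\text{ is in the }h\text{-th section of some }(r,r')\text{ with }u\in r,\ u'\in r'\}. \tag{5}$$
Clearly $1\le\lambda(u,u')\le\sigma$. By Lemma 3, all levels are found by scanning each route pair once. This takes time $O(|R_t||R_{t'}|m)$, where $m$ is the largest length of a route.

**Lemma 4** *Let the trains be aligned. Let $(r,r')$ traverse $c$ by the passages $(u,u')$ and $d>c$ by the passages $(v,v')$. If $c$ and $d$ are in different sections of $(r,r')$, then $\lambda(u,u')<\lambda(v,v')$.*

**Proof.** If the trains are opposing, read the routes of $t'$ backwards. Let $(\hat r,\hat r')$ attain $\lambda(u,u')$. Form a route $\tilde r$ by following $\hat r$ up to $u$ and $r$ afterwards. Form $\tilde r'$ in the same way at $u'$.

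By alignment, every route through $c$ meets only smaller elements of $C$ before $c$, and only larger ones after it. Hence the common track-circuits of $(\tilde r,\tilde r')$ are those of $(\hat r,\hat r')$ up to $c$ and those of $(r,r')$ from $c$ on. By Assumption 1.3, the same holds for the breaks.

The new pair therefore has $\lambda(u,u')-1$ breaks before $c$, and at least one between $c$ and $d$. It traverses $d$ by $(v,v')$, so $\lambda(v,v')\ge\lambda(u,u')+1$. □

### 4.2 The level formulation

Let $X_u$ be the sum of the route variables over the routes containing the passage $u$. The *level formulation* has binary variables $z_1,\dots,z_\sigma$. It replaces (3) by the following constraints, for each $c\in C$ and each pair $(u,u')$ of passages through $c$:
$$\begin{aligned}
eU_{t,c}-sU_{t',c}&\le M\,(3-z_{\lambda(u,u')}-X_u-X_{u'}),\\
eU_{t',c}-sU_{t,c}&\le M\,(2+z_{\lambda(u,u')}-X_u-X_{u'}).
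\end{aligned}\tag{6}$$

**Theorem 1** *For two aligned trains, the level formulation is exact. For opposing trains it remains exact after adding*
$$z_1\ge z_2\ge\dots\ge z_\sigma. \tag{7}$$
*If the route sets are also splice-closed, the level formulation has as many constraints as the standard model, and*
$$\chi(G)=\max_{r\in R_t,\;r'\in R_{t'}}\sigma(r,r').$$

**Proof.** Fix the routes. At each common track-circuit, exactly one pair of passages is used, and its constraints impose an order. All other constraints (6) are void. Thus only feasible schedules are admitted.

Conversely, take a feasible schedule. By Lemma 4, no level is used in two different sections. Give each used level the value of the pattern on its section, and give the other levels any value. This satisfies (6).

For opposing trains, the pattern is 1 on an initial run of sections. By Lemma 4, the levels used there are smaller than all levels used later. Set $z_h=1$ up to the largest of the former, and $z_h=0$ otherwise. This also satisfies (7).

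With single passages, (6) is the sharing reformulation with $\phi=\lambda$. Lemma 2 gives $\chi(G)\le\sigma$, and the reverse inequality was noted above. □

Inequalities (7) contain no route variable. A solver can therefore branch on the level at which two opposing trains meet before it chooses their routes.

**Example 2** *In Example 1, the level of a platform is the number of its station. Now join one platform of station 1 to one of station 2 by a track-circuit open to both trains. The new track-circuit has level 1. If both trains take it, one section contains levels 1 and 2. This does no harm, because the times force $z_1=z_2$ for these routes.*

### 4.3 Optimality

We compare the level formulation with a wider class than sharing reformulations. A *big-M formulation with $N$ precedence variables* is an exact formulation containing a vector $z$ of $N$ variables, integer or continuous, with the following property. For each route pair and each common track-circuit $c$, it has a constraint
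$$eU_{t,c}-sU_{t',c}\le M\,\ell_c(x,z),\qquad \ell_c\text{ affine}, \tag{8}$$
such that $\ell_c=0$ in every solution that uses these routes and lets $t$ go first on $c$.

The constraint may depend on the route pair, and any other variables and constraints are allowed. The standard model, the model with representatives and the level formulation all belong to this class.

**Theorem 2** *Consider two aligned trains.*

1. *The least number of precedence variables in a big-M formulation is $\sigma$.*
2. *Among all exact linear formulations with binary and continuous variables, the least number of binary variables other than $x$ is $\lceil\log_2(\sigma+1)\rceil$ for opposing trains. For following trains it is $\sigma$, provided that some route pair with $\sigma$ sections has a refuge for both trains at every break.*

**Proof.** *Part 1.* Theorem 1 gives the upper bound. Fix a route pair with $\sigma$ sections, and take the chain $y^0,\dots,y^\sigma$ of Lemma 3. Choose a solution for each pattern, and let $z^0,\dots,z^\sigma\in\mathbb R^N$ be the corresponding values of $z$.

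Let $c$ belong to the section changed at step $h$. With $x$ fixed, $\ell_c$ vanishes at $z^h,\dots,z^\sigma$. In the solution for $y^{h-1}$, train $t'$ is first on $c$. The left side of (8) is then positive, so $\ell_c$ is positive at $z^{h-1}$.

Thus $z^{h-1}$ lies outside the affine hull of $z^h,\dots,z^\sigma$, for every $h$. The $\sigma+1$ points are affinely independent, and $N\ge\sigma$.

*Part 2.* The lower bounds use the usual counting argument for disjunctions (see Huchette and Vielma, 2019). Once all binary variables are fixed, the solutions form a convex set. A convex set of feasible schedules has only one pattern, since the two orders on a track-circuit define disjoint closed sets. Different patterns therefore need different binary assignments. By Lemma 3, some route pair has $\sigma+1$ patterns in the first case and $2^\sigma$ in the second.

Theorem 1 attains the second bound. For the first, we apply a standard logarithmic encoding (see Vielma and Nemhauser, 2011). Make $z$ continuous in (6), put $z_0=1$ and $z_{\sigma+1}=0$, and require
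$$z_h-z_{h+1}\ge0\quad(0\le h\le\sigma),\qquad \sum_{h=0}^{\sigma}(z_h-z_{h+1})\operatorname{bin}(h)=\zeta.$$
Here $\zeta$ is a vector of $\lceil\log_2(\sigma+1)\rceil$ binary variables, and $\operatorname{bin}(h)$ is the binary expansion of $h$. The differences are nonnegative and sum to 1. A vertex of the cube is not a convex combination of other vertices, so one difference equals 1. The admitted vectors $z$ are therefore exactly the binary solutions of (7). □

### 4.4 Comparison with representative track-circuits

In our terms, the set $H^*$ of Pellegrini et al. (2017, problem (38)) is a smallest $H\subseteq C$ with the following property. For every section $S$ of every route pair and every $c\in S$, some element of $H\cap S$ is not separable from $c$. The sections of one route pair are disjoint, so $|H^*|\ge\sigma$.

**Example 3** *In Example 1, every platform must belong to $H^*$. Representatives therefore need $nw$ binary variables. Levels need $n$, or $\lceil\log_2(n+1)\rceil$ after encoding.*

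Pellegrini et al. state that finding $H^*$ is NP-hard, by reference to the hitting set problem. The next theorem gives a reduction that stays within the most favorable case of Theorem 1.

**Theorem 3** *For following trains with splice-closed route sets and $\sigma=2$, the number $|H^*|$ is unbounded and NP-hard to compute.*

**Proof.** Let $F=(V,E)$ be a nonempty graph without isolated vertices. Its vertex cover number $\tau(F)$ is NP-hard to compute (Garey et al., 1976). Let $C$ consist of $V$, followed by four track-circuits $f_e,g_e,p_e,q_e$ for each edge $e$. Train $t'$ has one route, which visits $C$ in this order without refuges.

Write each edge as $e=uv$, with its ends in a fixed order. The route graph of $t$ has the connections
$$u\to p_e\to q_e,\qquad v\to q_e,\qquad u\to f_e\Rightarrow g_e\to q_e.$$
The connection $\Rightarrow$ is a private track with a refuge, and the others have no refuge. The entries are the elements of $V$ and all $f_e,g_e$. The exits are all $f_e,g_e,q_e$. There are $O(|E|)$ routes, and the route sets are splice-closed.

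By Lemma 3, $\sigma=2$ and the sections are
$$\{u,p_e,q_e\},\quad\{v,q_e\},\quad\{u,f_e\},\quad\{g_e,q_e\},\quad\{f_e\},\quad\{g_e\}.$$
The separable pairs consist of one element of $\{u,f_e\}$ and one of $\{g_e,q_e\}$. Among them, only $\{u,q_e\}$ is contained in a section.

Hence $H$ is admissible exactly when, for every $e$, it contains $f_e$ and $g_e$ and meets $\{u,p_e\}$, $\{p_e,q_e\}$ and $\{q_e,v\}$. The last three conditions describe a vertex cover of $F$ with every edge subdivided twice. Its least size is $|E|+\tau(F)$ (Poljak, 1974). Indeed, each edge needs one of $p_e,q_e$, and needs both only if neither end is chosen. In that case $p_e$ can be replaced by $u$.

Therefore $|H^*|=3|E|+\tau(F)$. □

## 5 Trains that are not aligned

On networks with triangles or reversing loops, two trains may run in the same direction at one place and in opposite directions at another. In this section, we determine what this costs in shared variables.

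Given two routes, join two common track-circuits if they are consecutive on both. The connected components are the *stretches* of the route pair. Let $\kappa$ be the largest number of stretches of a route pair. There is no refuge between consecutive track-circuits, so by Lemma 1.1 each stretch lies within a section. Thus $\sigma\le\kappa$.

We use the theorem of Erdős (1959) that, for all positive integers $g$ and $q$, there is a graph of girth greater than $g$ and chromatic number $q$.

**Theorem 4** *Consider two trains with splice-closed route sets, not necessarily aligned.*

1. *$\chi(G)\le\kappa^2$.*
2. *For every $k\ge1$, there is such an instance with $\sigma=\kappa=k$ and $\chi(G)=k^2$.*
3. *Deciding whether $\chi(G)\le3$ is NP-hard, even when $\kappa\le2$.*

**Proof.** *Part 1.* Write $c\to_+d$ if both trains can run from $c$ to $d$, along portions of route that differ. Write $c\to_-d$ if $t$ can run from $c$ to $d$ and $t'$ from $d$ to $c$, along portions that are not the reverse of each other. Both relations are acyclic, because they follow the route graph of $t$. Two separable track-circuits lie in different stretches of some route pair, so one of the relations joins them.

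Consider a chain $c_1\to_+\dots\to_+c_h$. By splice-closure, the witnessing portions can be concatenated and extended to a route of each train. Suppose that $c_i$ and $c_j$, with $i<j$, lie in one stretch of this pair. Then the two routes coincide between $c_i$ and $c_j$, and in particular between $c_i$ and $c_{i+1}$. This contradicts the choice of portions, so $h\le\kappa$. The same argument applies to $\to_-$, with the route of $t'$ reversed.

Color $c$ by the numbers of vertices in the longest $\to_+$ chain and in the longest $\to_-$ chain ending at $c$. This is a proper coloring with at most $\kappa^2$ colors.

*Part 2.* Let $F$ be a graph of girth greater than $2k^2-2$, properly colored by pairs in $\{1,\dots,k\}^2$. Put $C=V(F)$. For each edge, give each train a private track with a refuge joining its ends. Train $t$ runs towards the lexicographically larger color. Train $t'$ runs the same way if the first coordinates differ, and the opposite way if they are equal. Every element of $C$ is an entry and an exit.

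Along any path of $t$, the colors $(i,j)$ increase lexicographically. Along any path of $t'$, the pairs $(i,-j)$ do. Both route graphs are therefore acyclic, and every route traces a path in $F$ with at most $k^2-1$ edges.

By the girth condition, the union of two such paths is a forest. Their common vertices, if any, thus form a single common subpath. If the trains traverse it in the same direction, the first coordinate strictly increases along it. If they traverse it in opposite directions, the first coordinate is constant and the second is strictly monotone. In both cases it has at most $k$ vertices, so $\kappa\le k$.

By Lemma 1.2, each common vertex is a section by itself. Hence $\sigma=\kappa$, and every edge of $F$ is an edge of $G$. Now choose $F$ with chromatic number $k^2$. Then
$$k^2\le\chi(G)\le\kappa^2\le k^2.$$

*Part 3.* For $k=2$, two routes in this construction share at most two vertices, and two shared vertices are adjacent in $F$. Thus $G=F$, and there are polynomially many routes. It remains to show that 3-colorability is NP-hard for graphs of girth at least 7 given with a 4-coloring.

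Fix an edge-minimal graph $J$ of girth at least 7 that is not 3-colorable, and an edge $pq$ of $J$. Then $J-pq$ is 3-colorable, and every 3-coloring gives $p$ and $q$ the same color.

Take an instance of 3-colorability, which is NP-hard (Garey et al., 1976). Replace each edge $uv$ by a copy of $J-pq$, identifying $p$ with $u$ and joining $q$ to $v$. The new graph is 3-colorable exactly when the original is. Each of its cycles lies in one copy or crosses a copy from $p$ to $q$, so its girth is at least 7. For a 4-coloring, give the original vertices color 4 and use three colors on the rest of each copy. □

The use of a high-girth graph colored by tuples is taken from Cames van Batenburg et al. (2026). They show that a union of $d$ comparability graphs can have clique number $k$ and chromatic number $k^d$. What we add is that the obstruction arises from two route graphs, that is, from an *intersection* of two comparability graphs. Indeed, the graph of pairs in $C$ comparable in both reachability orders contains $F$. Each of its cliques lies on a route of each train, and so has at most $k$ vertices. Thus the bound $\chi\le\omega^2$ of Gyárfás (1987) for such intersections is attained as well.

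## 6 Any number of trains

We now return to an arbitrary set $T$ and suppose that every pair of trains is aligned. Put $\sigma_{t,t'}=0$ for pairs that share no track-circuit. Applying Theorem 1 to each pair gives an exact model with
$$U=\sum_{t<t'}\sigma_{t,t'}$$
precedence variables.

A big-M formulation for $T$ must satisfy condition (8) for every pair $t<t'$. It may use the same variables for different pairs. Two trains are in the same *class* if they have the same routes and the same refuges. By Lemma 3, $\sigma(r,r')$ depends only on the routes and the classes.

**Theorem 5** *For pairwise aligned trains of $K$ classes, the number $N$ of precedence variables of any big-M formulation satisfies*
$$N\ \ge\ \max_{(r_t)_{t\in T}}\ \sum_{t<t'}\sigma(r_t,r_{t'})\ \ge\ \frac{U}{K+1}.$$

**Proof.** Fix the routes. Run the trains one after another in decreasing order of index, so that all precedences equal 0. Reverse this order by adjacent exchanges, exchanging each pair once.

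During an exchange, let the earlier trains finish beforehand and the later ones wait outside. Take the exchanged pair through the chain of Lemma 3. This gives a strictly increasing chain of precedence vectors with $\sum_{t<t'}\sigma(r_t,r_{t'})$ steps. The affine independence argument of Theorem 2 proves the first inequality.

For the second, let $W_{ij}$ be the contribution to $U$ of the pairs with classes $i$ and $j$. If $i\ne j$, we attain $W_{ij}$ by giving each of the two classes its route from a maximizing pair. Within a class of $n$ trains, we split the trains evenly between the routes of a maximizing pair. This attains at least $W_{ii}/2$, since $\lfloor n^2/4\rfloor\ge\frac12\binom n2$.

Number the classes modulo $K$. For each residue $s$, build a routing by matching class $i$ with class $s-i$, and splitting any class matched with itself. Build one more routing by splitting every class. Over these $K+1$ routings, each $W_{ij}$ with $i\ne j$ is collected once, and half of each $W_{ii}$ is collected twice. Their values thus sum to at least $U$. □

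The factor must grow linearly with $K$. Take $K$ trains and one track-circuit for each pair, usable only by that pair. Let each route consist of one of these track-circuits. Then $U=\binom K2$. However, each train meets at most one other in any routing, so it can use a single variable against all trains of larger index. Hence $K-1$ variables suffice, and the ratio is at least $K/2$.

## 7 The Pierrefitte-Gonesse instance

Pellegrini et al. (2017, Section 7) study two trains in the Pierrefitte-Gonesse junction, with routes $0,\dots,6$ and $7,8,9$. They obtain $H^*=\{\mathsf a,\mathsf b,\mathsf c,\mathsf d\}$. Their discussion shows that:

- $\mathsf a$ and $\mathsf b$ are both common only to the route pairs in $\{4,5\}\times\{8,9\}$;
- $\mathsf a$ and $\mathsf d$ are both common only to $(2,9)$ and $(4,9)$;
- $\mathsf b$ and $\mathsf d$ are both common only to $(4,9)$.

In each case the two track-circuits lie in one section. Every section meets $H^*$, so no route pair has more than two sections. The pair $(6,8)$ separates $\mathsf b$ from $\mathsf c$, and therefore $\sigma=2$.

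One variable can thus serve $\mathsf a,\mathsf b,\mathsf d$, and a second can serve $\mathsf c$. It suffices to make each constraint of their reformulation void unless both trains use both the track-circuit and its representative. This halves the number of precedence variables. One binary variable would not suffice, because $(6,8)$ has at least three patterns.

## 8 Conclusions

For two aligned trains, a big-M model with re-routing needs exactly as many precedence variables as its worst fixed pair of routes. Levels attain this number, never use more variables than representatives, and replace an NP-hard selection problem by a scan of the route pairs. For splice-closed routes they add no constraint. Without alignment, the worst-case number of shared variables for splice-closed routes is exactly $\kappa^2$.

These results concern the size of formulations. We have run no computational experiments, and the Lille instances of Pellegrini et al. (2017) show that fewer binary variables need not give better performance. The lower bound $\kappa^2$ is proved only for sharing reformulations. For more than two trains, the optimum is determined only within the factor of Theorem 5.
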